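# Overlapping Grouping Structures in Panel Data: Identification and the Limit of $p+1$ Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study panels whose $p$ slope coefficients scatter around $K$ latent group centres. Each group has its own unknown distribution of deviations, which is symmetric and has a nowhere vanishing characteristic function. The groups may overlap to any degree, so units cannot be classified. We show that affine independence of the centres decides what can be learned. Among affinely independent configurations, $K$ is identified and the centres are identified up to a finite set. We characterise the possible ambiguity exactly, and a condition on the shape of the simplex of centres removes it. We then construct a consistent estimator of $K$ and a $\sqrt N$-consistent, asymptotically normal estimator of the centres. If the centres are affinely dependent, as they must be when $K>p+1$, no estimator is locally uniformly consistent, however far apart the groups are. The identification proof rests on a rigidity theorem for pairs of simplices, derived from Hörmander's $L^2$ estimate.

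## 1 Introduction

Latent group models are a common compromise between pooling a panel and estimating a separate slope for every unit. They are usually fitted by *k-means* (Lin and Ng, 2012; Bonhomme and Manresa, 2015) or by the Classifier-Lasso (Su, Shi and Phillips, 2016). The theory assumes that members of a group have identical coefficients. A long panel then reveals every membership, and inference proceeds as if the groups were known.

Chrysikou and Kapetanios (2024), CK hereafter, report evidence against this assumption across a range of datasets. They propose the model $\beta_i=\alpha_k+\eta_i$ for a unit $i$ in group $k$. They observe that classification is no longer consistent in this model, and they seek to recover the centres $\alpha_k$ and their number regardless. Whether this is possible is the basic question for the model. The conditions in CK do not settle it, because zero-mean deviations leave the centres unidentified (Remark 1).

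Related work addresses different settings. Bonhomme, Lamadon and Manresa (2022) use a growing number of groups to approximate continuous heterogeneity. Nishi (2026) shows that k-means recovers baseline slopes when departures from them are asymptotically negligible. Mixture results based on repeated measurements, such as Hall and Zhou (2003), require independence given the group. That fails here, since $\eta_i$ is common to all periods.

The closest literature concerns mixtures of symmetric distributions. Bordes, Mottelet and Vandekerkhove (2006), Hunter, Wang and Hettmansperger (2007) and Butucea and Vandekerkhove (2014) treat two or three translates of a *single* unknown symmetric law. Hohmann and Holzmann (2013) allow two distinct components, one of them known. Holzmann, Munk and Gneiting (2006) treat specified elliptical families. Kalavasis et al. (2026) dispense with separation for translates of a known law. Aragam et al. (2020) allow distinct unknown components, but require them to be separated. We allow distinct unknown components and unrestricted overlap together.

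Our contribution has three parts.

First, we solve the identification problem for any number of affinely independent centres. Two such configurations can generate the same distribution of slopes if and only if they have equally many points and differ by a triangular integer transformation, which we call an even shear. A scale-free condition on shape therefore gives point identification of the centres and the group shares. This holds even though the within-group distributions need not be identified.

Second, we estimate the number of groups and their centres without classifying units or estimating densities. In long panels the rate is $N^{-1/2}+T^{-1}$. With conditionally Gaussian errors, $T$ may be fixed.

Third, we show that affine independence is necessary for locally uniform estimation. Thus $p$ slope coefficients can support $p+1$ groups of unknown shape, and no more.

The use of real characteristic functions to exploit symmetry comes from the mixture literature above. It leads us to ask when two simplices can be separated by the sign of a sine wave. For two groups this question is elementary. In general we answer it with Hörmander's (1965) estimate and a singular weight, following Bombieri (1970). Nazarov (2012) applied that estimate in convex geometry, and Wang and Xue (2026) use weighted norms of Laurent monomials to locate lattice points. We need a boundary case, namely a lattice point that is not a vertex. The triangular form in our answer resembles the one in Hajós's theorem on cube tilings, although we do not use that theorem.

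Section 2 contains the identification theorem and the estimator. Section 3 gives the limit theory and the impossibility result, and Section 4 concludes. All proofs are in the Appendix.

#### Notation

We write $\|\cdot\|$ for the Euclidean norm, $|I|$ for cardinality and $\mathrm i$ for the imaginary unit. For $x\in\mathbb R^p$, put $\bar x=(1,x')'$. Points $a_1,\dots,a_K$ are affinely independent if $\bar a_1,\dots,\bar a_K$ are linearly independent. Tuples of points are treated as stacked vectors, and $\Delta(a,\alpha)$ is the minimum of $\|a-\alpha\|$ over relabellings. Positive constants $c,C$ may change between occurrences.

## 2 Theoretical considerations

For $i=1,\dots,N$ and $t=1,\dots,T$, let

$$
y_{it}=\mu_i+\beta_i'x_{it}+\varepsilon_{it},\qquad \beta_i=\alpha_{g_i}+\eta_i\in\mathbb R^p, \tag{1}
$$

where the membership $g_i\in\{1,\dots,K\}$ is unobserved. Let $\tau_k=P(g_i=k)$. Let $F_k$ be the law of $\eta_i$ given $g_i=k$, and let $\phi_k$ be its characteristic function.

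**Assumption 2.1.** The pairs $(g_i,\eta_i)$ are i.i.d., the centres are distinct and all $\tau_k>0$. Each $F_k$ is invariant under $\eta\mapsto-\eta$, and $\phi_k$ has no zeros.

Equivalently, each $\phi_k$ is real and positive. We call any $(K,\alpha,\tau,F)$ satisfying this assumption a *representation* of the law of $\beta_i$.

**Remark 1.** Some restriction beyond $E(\eta_i\mid g_i)=0$ is necessary. Take two equally large groups with laws $N(-1,1)$ and $N(1,1)$, and switch each label independently with probability $1/4$. The data are unchanged, and the new groups have smooth densities with means $\pm1/2$. Hence no estimator is consistent for the centres under zero-mean conditions alone, and Theorems 1–3 of CK need further restrictions. Symmetry does not rescue k-means either. In this example one population k-means step moves the true centres to $\pm E|\beta_i|\approx\pm1.17$.

**Remark 2.** Assumption 2.1 covers normal, Student, Laplace and symmetric stable deviations. It covers $\eta_i\sim N(0,\Sigma_i)$ with an arbitrary random $\Sigma_i$, and homogeneous groups with $\eta_i=0$. Different groups may belong to different families. No moments are required, and the spread of $F_k$ is unrestricted relative to the distances between centres.

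### 2.1 Identification under group heterogeneity

**Definition 1.** An affinely independent tuple $a$ is an *even shear* of an affinely independent tuple $\alpha$ if both have $K$ points and, after relabelling each,

$$
a_k=\alpha_k+2\sum_{j<k}n_{kj}\alpha_j,\qquad n_{kj}\in\mathbb Z,\qquad \sum_{j<k}n_{kj}=0,\qquad k=1,\dots,K. \tag{2}
$$

This relation is symmetric. It forces $a_1=\alpha_1$ and, if $K\ge2$, $a_2=\alpha_2$.

**Definition 2.** An affinely independent tuple is *well shaped* if the orthogonal projection of each point onto the affine hull of any nonempty set of the other points has all its barycentric coordinates in $(-1/2,3/2)$.

Every tuple of one or two distinct points is well shaped. So is every regular simplex, and so is every triangle whose altitudes land less than half a side's length outside the opposite side. The condition is open and invariant to scale, so it places no limit on overlap.

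**Theorem 1.** *Suppose the law of $\beta_i$ has a representation with $K$ affinely independent centres $\alpha$.*

*(i) Every representation of this law has at least $K$ groups.*

*(ii) Every representation with affinely independent centres has exactly $K$ groups, and its centres form an even shear of $\alpha$. Only finitely many such sets of centres occur, and each determines its shares.*

*(iii) At most one of these sets of centres is well shaped.*

*Conversely, for any affinely independent $\alpha$ and any even shear $a$ of it, some law with a smooth positive density has representations with both sets of centres.*

The argument starts from the characteristic function of $\beta_i$,

$$
\Phi(s)=\sum_k\tau_k\phi_k(s)e^{\mathrm is'\alpha_k}.
$$

For an affine function $\ell(x)=s'x+c$, it gives

$$
E\sin\ell(\beta_i)=\sum_k\tau_k\phi_k(s)\sin\ell(\alpha_k). \tag{3}
$$

The weights on the right are unknown but positive. Call two tuples $\alpha$ and $a$ *separable* if some affine $\ell$ satisfies

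$$
\sin\ell(\alpha_k)\ge0\ge\sin\ell(a_l)\quad\text{for all }k,l,
$$

with at least one strict inequality. By (3), separable tuples cannot represent the same law. The main step, Lemma A.3, shows that two simplices are separable unless one is an even shear of the other.

**Remark 3.** Here is a simple ambiguity. Put mass $1/3$ on each of $(0,0)$ and $(1,0)$, and mass $1/9$ on each of $(0,1)$, $(0,-1)$ and $(2,1)$. The points $(0,\pm1)$ can join the group centred at $(0,0)$, leaving a third centre at $(2,1)$. Alternatively, $(0,-1)$ and $(2,1)$ can join the group centred at $(1,0)$, leaving a third centre at $(0,1)$.

For $K=3$, equation (A.2) shows that a nontrivial shear requires one group to be more than twice as large as another. Otherwise no shape condition is needed.

**Remark 4.** For $K\ge3$ the laws $F_k$ need not be identified. Indeed,

$$
\sum_{\text{cyclic in }1,2,3}\sin(s'v)\,\sin\big(s'(\alpha_2-\alpha_3)\big)\,e^{\mathrm is'\alpha_1}=0
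$$

for every $v$, and each product of sines is the transform of a symmetric signed measure. Mass can therefore be moved between suitable groups without changing the mixture. Theorem 1 cannot be proved by first recovering the components and then taking their means.

### 2.2 An estimator for the grouping centres

As in CK, we begin with unit-by-unit estimates $\widetilde\beta_i=\beta_i+\psi_i$.

**Assumption 2.2.** The triples $(g_i,\eta_i,\psi_i)$ are i.i.d. over $i$, and
$$E\|E(\psi_i\mid\beta_i)\|+E\|\psi_i\|^2\le\rho_T,$$
where $\rho_T\to0$ as $N\to\infty$.

**Assumption 2.3.**

1. For $L=1,\dots,p+1$, $\mathcal A_L$ is a known compact set of affinely independent $L$-tuples, closed under relabelling, and $\alpha\in\mathcal A_K$.
2. For all $k$, $E(\|\eta_i\|^2\mid g_i=k)\le\sigma^2$ and $\tau_k\phi_k(s)\ge\kappa(s)$, where $\kappa:\mathbb R^p\to(0,1]$ is known and continuous.

**Remark 5.** Let $X_i$ be the matrix of demeaned regressors. Least squares satisfies Assumption 2.2 with $\rho_T=O(T^{-1})$ if $E(\varepsilon_i\mid X_i,\beta_i)=0$, the conditional covariance matrix of $\varepsilon_i$ has bounded eigenvalues, and $E\operatorname{tr}[(X_i'X_i/T)^{-1}]$ is bounded.

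Suppose instead that $X_i$ is independent of $\eta_i$ given $g_i$, and that $\varepsilon_i\mid(X_i,g_i,\eta_i)\sim N(0,\Sigma(X_i,g_i))$. Then $\eta_i+\psi_i$ itself satisfies Assumption 2.1. Imposing Assumption 2.3 on this sum, we may take $\rho_T=0$ with $T$ fixed.

**Remark 6.** Assumption 2.3 makes the model compact. If the shares are at least $\underline\tau$, one may take $\kappa(s)=\underline\tau e^{-\sigma^2\|s\|^2/2}$ for all covariance mixtures of centred normals, by Jensen's inequality. The same choice works for all symmetric infinitely divisible laws, by the Lévy–Khintchine formula.

The estimator has two steps.

*Step 1.* Let $\widehat\Phi(s)=N^{-1}\sum_ie^{\mathrm is'\widetilde\beta_i}$, and let $w$ be the standard normal density on $\mathbb R^p$. For an $L$-tuple $a$, define

$$
D(a;\Psi)^2=\int\min_{r\in[\kappa(s),1]^L}\Big|\Psi(s)-\sum_{l=1}^Lr_le^{\mathrm is'a_l}\Big|^2w(s)\,ds. \tag{4}
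$$

For a threshold $\lambda>0$, put $\widehat{\mathcal A}_L=\{a\in\mathcal A_L:D(a;\widehat\Phi)\le\lambda\}$. Let $\widehat K$ be the smallest $L$ for which this set is nonempty. If all the sets are empty, define the estimators arbitrarily.

*Step 2.* We use sine waves that vanish at all candidate centres, so that the unknown weights in (3) drop out. Let $\Pi_ax$ be the orthogonal projection of $x$ onto the affine hull of $a$, and let $b(x;a)\in\mathbb R^L$ be its barycentric coordinates. For $n=(m,u)\in\mathbb Z^L\times\mathbb Z^p$ with $\|n\|_\infty\le L+1$, set

$$
h_n(x;a)=\sin\big(\pi m'b(x;a)+u'(x-\Pi_ax)\big). \tag{5}
$$

Stack these finitely many functions into $h$, and put $\widehat H(a)=N^{-1}\sum_ih(\widetilde\beta_i;a)$. Define

$$
\widehat\alpha\in\arg\min_{a\in\widehat{\mathcal A}_{\widehat K}}\|\widehat H(a)\|,\qquad
\widehat\tau=b\Big(N^{-1}\sum_i\widetilde\beta_i;\ \widehat\alpha\Big). \tag{6}
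$$

Both criteria are invariant to relabelling.

## 3 Heterogeneity inference

### 3.1 The number of groups and their centres

Write $H(a)=Eh(\beta_i;a)$, $J=\partial_aH(\alpha)$ and $\Omega=E[h(\beta_i;\alpha)h(\beta_i;\alpha)']$.

**Theorem 2.** *Consider Assumptions 2.1–2.3. Let $\lambda\to0$ and $\lambda/(N^{-1/2}+\rho_T)\to\infty$.*

*(i) $P(\widehat K=K)\to1$, uniformly over the models satisfying the assumptions.*

*(ii) If every tuple in $\mathcal A_K$ is well shaped then, uniformly over the same models and after relabelling,*

$$
\|\widehat\alpha-\alpha\|+\|\widehat\tau-\tau\|=O_P(N^{-1/2}+\rho_T).
$$

*(iii) The matrix $J$ has full column rank. In the setting of (ii), fix a representation with $\alpha$ interior to $\mathcal A_K$, and let $\sqrt N\rho_T\to0$. Then*

$$
\sqrt N(\widehat\alpha-\alpha)\to_dN\big(0,(J'J)^{-1}J'\Omega J(J'J)^{-1}\big),
$$

*and the sample analogues of $J$ and $\Omega$ at $\widehat\alpha$ are consistent.*

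**Remark 7.** The rank condition is a conclusion of the theorem. It has no exceptional parameter values, and it holds in particular for equal shares. When $\rho_T=O(T^{-1})$, part (iii) requires $N/T^2\to0$, so $N$ may grow faster than $T$.

### 3.2 How many groups can be estimated?

For the next result we let the researcher know $K$ and observe $\beta_1,\dots,\beta_N$ without error. Fix a representation $(K,\alpha^0,\tau^0,F^0)$ with finite second moments. Let $\mathcal N_\epsilon$ consist of the $K$-group representations with

$$
\|\alpha-\alpha^0\|+\|\tau-\tau^0\|+\max_kW_2(F_k,F_k^0)<\epsilon,
$$

where $W_2$ is the quadratic Wasserstein distance.

**Theorem 3.** *(i) If $\alpha^0$ is affinely independent, then for some $\epsilon>0$ there is an estimator with $\Delta(\widehat\alpha,\alpha)=O_P(N^{-1/2})$ uniformly over $\mathcal N_\epsilon$.*

*(ii) If $\alpha^0$ is affinely dependent, then for every $\epsilon>0$ there is $c>0$ such that*

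$$
\liminf_{N\to\infty}\ \inf_{\widehat\alpha}\ \sup_{\mathcal N_\epsilon}P\big(\Delta(\widehat\alpha,\alpha)\ge c\big)\ge\tfrac12. \tag{7}
$$

*(iii) In case (ii), suppose that $\tau_k^0\phi_k^0\ge2\kappa$ for all $k$, where $\kappa(s)=c_0e^{-c_1\|s\|^2}$ and $c_0,c_1>0$. Restrict $\mathcal N_\epsilon$ to representations with $\tau_k\phi_k\ge\kappa$ for all $k$. Then (7) still holds with $c$ replaced by $(\log N)^{-C}$, for some $C$.*

Part (iii) shows that the contrast with Theorem 2 is not caused by the envelope $\kappa$. Under the same Gaussian envelope, the rate is $N^{-1/2}$ for independent centres and at best logarithmic for dependent ones.

**Remark 8.** The lower bounds apply to the panel for every $T$. If $(\mu_i,X_i,\varepsilon_i)$ has a fixed law independent of $(g_i,\eta_i)$, the panel can be simulated from the slopes.

Almost every $K$-tuple is affinely independent when $K\le p+1$, and none is when $K\ge p+2$. The limit matters in practice. Three of the eleven applications in CK report three or four groups with a single regressor. Uniformly reliable estimation of those centres needs restrictions beyond Assumption 2.1.

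## 4 Discussion

Group centres can be recovered when neither memberships nor within-group distributions can. Under Assumption 2.1, locally uniform $\sqrt N$ estimation is possible exactly when the centres are affinely independent. Among such configurations, even shears are the only global ambiguity.

The results are asymptotic, with $K$ and $p$ fixed, and we report no simulations. The frequencies in (5) grow as centres approach one another, so heavy overlap can make the asymptotic variance very large. The full set of moments is also large, although any subset with a full-rank Jacobian can be used locally. Moment selection, efficient weighting and fast computation remain to be studied.

## Appendix A Theoretical Appendix

Section A.1 proves the theorems. Section A.2 states four auxiliary lemmas, which are proved in Section A.3 without using the theorems.

### A.1 Proofs of main results

#### Proof of Theorem 1

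Suppose that for every $s$ there are positive numbers $r_k(s)$ and $r_l^*(s)$ with

$$
\sum_kr_k(s)e^{\mathrm is'\alpha_k}=\sum_lr_l^*(s)e^{\mathrm is'a_l}. \tag{A.1}
$$

Multiplying by $e^{\mathrm ic}$ and taking imaginary parts shows that $\alpha$ and $a$ are not separable. Any two representations of one law satisfy (A.1). Lemma A.3 therefore gives (i). Applying it with the longer tuple in the role of $\alpha$ gives the first sentence of (ii).

*Shares and finiteness.* As $s\to0$, we have $\operatorname{Im}\Phi(s)=s'\sum_k\tau_k\alpha_k+o(\|s\|)$. A second representation with centres $a$ and shares $\tau^*$ thus satisfies $\sum_k\tau_k^*\bar a_k=\sum_k\tau_k\bar\alpha_k$. This determines $\tau^*$ when $a$ is affinely independent. With the labelling in (2),

$$
\tau_j^*=\tau_j-2\sum_{k>j}n_{kj}\tau_k^*. \tag{A.2}
$$

Hence $a_{j+1},\dots,a_K$ determine $\tau_j^*$. Symmetry gives $P(\|\beta_i\|\ge\|a_j\|)\ge\tau_j^*/2>0$, which confines $a_j$ to a bounded set. By (2), $a_j$ also lies in a fixed translate of a lattice. Downward induction on $j$ leaves finitely many tuples $a$ for each of the $K!$ labellings of $\alpha$.

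*Part (iii).* Suppose two different well-shaped sets satisfy (2), and let $k$ be the first index with $a_k\ne\alpha_k$. Project $a_k$ and $\alpha_k$ onto the affine hull of the first $k-1$ points, which are common to both sets. Their barycentric coordinates differ by the even integers $2n_{kj}$, not all zero. They cannot all lie in an open interval of length two.

*The converse.* Call a finite real linear combination of functions $\cos(s'v)$, $v\in\mathbb R^p$, a cosine sum. Products of cosine sums are cosine sums.

Translation by $2(\alpha_j-\alpha_l)$ is a composition of the point reflections in $\alpha_l$ and $\alpha_j$. So (2) says that $a_k$ is obtained from $\alpha_k$ by an even number of reflections in centres $\alpha_j$ with $j<k$. Repeated use of

$$
e^{\mathrm is'(2\alpha_j-x)}=2\cos\big(s'(x-\alpha_j)\big)e^{\mathrm is'\alpha_j}-e^{\mathrm is'x}
$$

gives $e^{\mathrm is'a_k}=e^{\mathrm is'\alpha_k}+\sum_{j<k}C_{kj}(s)e^{\mathrm is'\alpha_j}$ for some cosine sums $C_{kj}$.

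For $j=K,\dots,1$, choose a cosine sum $r_j^*$ such that both $r_j^*$ and $r_j=r_j^*+\sum_{k>j}r_k^*C_{kj}$ have nonnegative coefficients and are strictly positive. To do so, cancel any negative coefficients and add a large constant. Then (A.1) holds. Divide all these functions by $\sum_jr_j(0)=\sum_jr_j^*(0)$ and multiply them by $e^{-\|s\|^2/2}$. This produces two representations of one finite normal mixture. ∎

#### Proof of Theorem 2

Put $\delta_N=N^{-1/2}+\rho_T$. A second-order expansion in $\psi_i$ gives $|E\widehat\Phi(s)-\Phi(s)|\le\rho_T(\|s\|+\|s\|^2)$. The variance of $\widehat\Phi(s)$ is at most $1/N$. Therefore $\|\widehat\Phi-\Phi\|_{L^2(w)}=O_P(\delta_N)$ uniformly.

For tuples of equal length, the triangle inequality gives

$$
|D(a;\Psi)-D(a^*;\Psi^*)|\le\|\Psi-\Psi^*\|_{L^2(w)}+C\|a-a^*\|. \tag{A.3}
$$

Since $D(\alpha;\Phi)=0$, we have $\alpha\in\widehat{\mathcal A}_K$ with probability tending to one, uniformly.

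Now let $a\in\mathcal A_L$ satisfy $D(a;\Phi)=0$. The minimum in (4) is continuous in $s$, so it vanishes for every $s$, and (A.1) holds. By Lemma A.3, $L=K$ and $a$ is an even shear of $\alpha$. If both are well shaped, the proof of Theorem 1(iii) gives $\Delta(a,\alpha)=0$.

For each $K$, the representations satisfying Assumption 2.3 form a compact set under weak convergence of the $F_k$. Indeed, the moment bound gives tightness, and symmetry and both bounds are preserved in the limit. By (A.3) and dominated convergence, $D(a;\Phi)$ is jointly continuous in $a$ and the representation. It is therefore uniformly bounded away from zero over $a\in\mathcal A_L$ with $L\ne K$. This proves (i).

In case (ii), $D(a;\Phi)$ is also uniformly bounded away from zero over $\Delta(a,\alpha)\ge\epsilon$, for each $\epsilon>0$. So $\widehat\alpha$ is uniformly consistent after relabelling. With probability tending to one, $\|\widehat H(\widehat\alpha)\|\le\|\widehat H(\alpha)\|$, and Lemma A.4 gives $\|\widehat\alpha-\alpha\|=O_P(\delta_N)$. The rate for $\widehat\tau$ follows because $b$ is smooth, $b(E\beta_i;\alpha)=\tau$, and $N^{-1}\sum_i\widetilde\beta_i=E\beta_i+O_P(\delta_N)$.

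For (iii), the rank statement is Lemma A.4(a). Put $a^*=\alpha-(J'J)^{-1}J'\widehat H(\alpha)$. By interiority and (A.3), $a^*\in\widehat{\mathcal A}_K$ with probability tending to one. Let $\Lambda(a)=\widehat H(\alpha)+J(a-\alpha)$. Lemma A.4(c) gives $\widehat H=\Lambda+o_P(N^{-1/2})$ at both $\widehat\alpha$ and $a^*$. By orthogonality and the definition of $\widehat\alpha$,

$$
\|J(\widehat\alpha-a^*)\|^2=\|\Lambda(\widehat\alpha)\|^2-\|\Lambda(a^*)\|^2\le o_P(N^{-1}).
$$

Thus $\widehat\alpha-a^*=o_P(N^{-1/2})$. Lemma A.4(b) and the central limit theorem give $\sqrt N\widehat H(\alpha)\to_dN(0,\Omega)$, which yields the limit law. Consistency of the sample analogues follows from the law of large numbers and the derivative bounds in the proof of Lemma A.4. ∎

#### Proof of Theorem 3

*Part (i).* We have $|\phi_k(s)-\phi_k^0(s)|\le\|s\|W_2(F_k,F_k^0)$. Hence a sufficiently small neighbourhood satisfies the conditions of Lemma A.4, with $\rho_T=0$. Let $\epsilon_0$ be the radius given by that lemma, and shrink the neighbourhood so that $2\epsilon\le\epsilon_0$. A minimiser of $\|\widehat H(a)\|$ over $\|a-\alpha^0\|\le\epsilon$ has the stated rate.

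*Parts (ii) and (iii).* We construct two mixtures with the same law and different centres, and then perturb them slightly so that Assumption 2.1 holds.

*Step 1: nearby centres.* After relabelling, $\alpha_2^0-\alpha_1^0$ lies in the span of the $\alpha_k^0-\alpha_1^0$, $k\ge3$. An arbitrarily small move of the second centre gives distinct points $a_k$ with

$$
a_2-a_1=\sqrt2\sum_{k\ge3}q_k(a_k-a_1),\qquad q_k\in\mathbb Q.
$$

Write $x_k=s'(a_k-a_1)$ and $B(s)=\sum_{k\ge2}\sin^2x_k$. We claim that

$$
B(s)\ge c(1+\|s\|)^{-2}\quad\text{whenever }|x_2|\ge1. \tag{A.4}
$$

Let $n_k$ be an integer nearest to $x_k/\pi$. If $n_2=0$, then $B\ge\sin^21$. Otherwise,

$$
\frac{c}{1+\|s\|}\le\Big|n_2-\sqrt2\sum_{k\ge3}q_kn_k\Big|\le C\sqrt{B(s)}.
$$

The upper bound uses $|x_k/\pi-n_k|\le|\sin x_k|/2$. For the lower bound, clear denominators and use $|u-\sqrt2v|\ge1/(|u|+\sqrt2|v|)$, valid for integers $u,v$ not both zero.

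*Step 2: absorbing a shift of one centre.* Let $\zeta$ be smooth and even, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $0<\delta\le1$ and $k\ge2$, define

$$
e_k(s)=\frac{\sin(\delta x_2)}{x_2}\left[(1-\zeta(x_2))\frac{x_2\sin x_k}{B(s)}+\mathbf 1\{k=2\}\,\zeta(x_2)\frac{x_2}{\sin x_2}\right].
$$

Put $e_1=\cos(\delta x_2)-1-\sum_{k\ge2}e_k\cos x_k$. These functions are real, even and smooth. Comparing real and imaginary parts gives

$$
\sum_ke_k(s)e^{\mathrm ix_k}=e^{\mathrm i\delta x_2}-1. \tag{A.5}
$$

By (A.4), each $e_k$ and its derivatives up to any fixed order are bounded by $C\delta(1+\|s\|)^C$.

*Step 3: positivity.* Choose a density $q$ with $q(x)\asymp(1+\|x\|)^{-p-3}$ whose characteristic function $\omega$ is nonnegative and supported in the unit ball. For example, convolve a Student density with three degrees of freedom with the normalised square of the Fourier transform of a nonnegative, even, smooth bump supported in $\|s\|\le1/2$. For $R\ge1$, write $q_R(x)=R^pq(Rx)$.

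Fix a small $\gamma\in(0,0.1]$, and set $F_k^*=(1-\gamma)F_k^0+\gamma F_1^0$. Choose $a$ and $\gamma$ so that $(K,a,\tau^0,F^*)\in\mathcal N_{\epsilon/2}$. Let $f_k=\tau_k^0\,(F_k^* * q_R)$, with Fourier transform $r_k$. Then $f_1\le Cf_k$ and $0\le r_1\le Cr_k$, with $C$ independent of $R$. Define $\widetilde f_k$ through its transform

$$
\widetilde r_k=r_k+e_kr_1.
$$

Let $\nu_k$ be the function with transform $e_k(Rs)\zeta(\|s\|)$. Integration by parts and Step 2 give

$$
\int(1+\|y\|)^{p+3}|\nu_k(y)|\,dy\le C\delta R^{C_2}
$$

for a fixed, sufficiently large $C_2$. Since $q(x-y)\le C(1+\|y\|)^{p+3}q(x)$, it follows that $|\nu_k*q|\le C\delta R^{C_2}q$. Rescaling and convolving with $\tau_1^0F_1^*$ gives the first of the bounds

$$
|\widetilde f_k-f_k|\le C\delta R^{C_2}f_k,\qquad|\widetilde r_k-r_k|\le C\delta R^{C_2}r_k.
$$

The second holds because $r_1$ vanishes for $\|s\|>R$.

Take $\delta=R^{-C_2-1}$. For large $R$, all $\widetilde f_k$ and $\widetilde r_k$ are even and nonnegative. By (A.5),

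$$
\sum_k\widetilde r_ke^{\mathrm is'a_k}=r_1e^{\mathrm is'(a_1+\delta(a_2-a_1))}+\sum_{k\ge2}r_ke^{\mathrm is'a_k}.
$$

We thus have two mixtures with the same law, with shares $\widetilde r_k(0)$ and $\tau_k^0$, whose centres are at distance $\delta\|a_2-a_1\|$. As $R\to\infty$, the components of both converge weakly to $F_k^*$, together with their second moments, and hence in $W_2$.

*Step 4: the lower bounds.* In both mixtures, replace each within-group law $F$ by $(1-N^{-2})F$ plus mass $N^{-2}$ at zero. All within-group characteristic functions are now strictly positive. For large $R$ and $N$, both representations lie in $\mathcal N_\epsilon$.

The laws of the two samples differ by at most $1/N$ in total variation. Under one of them, any estimator therefore errs by at least $\delta\|a_2-a_1\|/2$ with probability at least $(1-1/N)/2$. Holding $R$ fixed proves (ii).

For (iii), choose $c_2$ so that $\omega(s)\ge0.9$ for $\|s\|\le c_2$. For $\|s\|\le c_2R$ and large $R$ and $N$, both representations satisfy $\tau_k\phi_k\ge0.9^4\tau_k^0\phi_k^0\ge\kappa$. For $\|s\|>c_2R$, they satisfy $\tau_k\phi_k\ge0.9\tau_k^0N^{-2}$. This exceeds $\kappa(s)$ if $R=C\sqrt{\log N}$ with $C$ large. Then $\delta$ is a constant times a negative power of $\log N$. ∎

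### A.2 Auxiliary lemmas

In the first lemma, $X=(\mathbb C\setminus\{0\})^d$, $\mathbf 1=(1,\dots,1)$ and $x(z)=(\log|z_j|)_{j\le d}$. For $m\in\mathbb Z^d$ we write $z^m=\prod_jz_j^{m_j}$.

**Lemma A.1.** *Let $P\subset\mathbb R^d$ be a polytope with support function $S_P(x)=\max_{y\in P}y'x$. Let $\varphi$ be plurisubharmonic on $X$, with $\varphi(z)\le2S_P(x(z))+C$. Suppose $e^{-\varphi}$ is integrable on no neighbourhood of $\mathbf 1$, but is locally integrable on some punctured neighbourhood of $\mathbf 1$. Then $P$ contains an integer point. If $d\ge2$, it contains an integer point that is not a vertex.*

For a list of vectors $(u_j)$, let $\operatorname{rk}(I)$ be the dimension of the real span of those indexed by $I$.

**Lemma A.2.** *Let $u_1,\dots,u_n$ span a subspace of dimension $r$ in a finite-dimensional real vector space, and let $c_1,\dots,c_n\in\mathbb R$.*

*(a) If $|I|<2\operatorname{rk}(I)$ for every nonempty $I$, then some linear functional $\ell$ has $\sin(\ell(u_j)+c_j)>0$ for all $j$.*

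*(b) If $n=2r$ and $|I|<2\operatorname{rk}(I)$ for every nonempty proper $I$, then some linear $\ell$ has $\sin(\ell(u_j)+c_j)\ge0$ for all $j$. If $r\ge2$, at least one inequality can be made strict.*

**Lemma A.3 (Rigidity).** *Let $\alpha$ be an affinely independent $K$-tuple, and let $a$ be an $L$-tuple with $L\le K$. If they are not separable, then $L=K$. If in addition $a$ is affinely independent, then $a$ is an even shear of $\alpha$.*

For the last lemma, let $\Gamma_a$ be the linear part of the injective affine map $x\mapsto(\pi b(x;a),\,x-\Pi_ax)$. The frequency of $h_n(\cdot;a)$ is then $s_n(a)=\Gamma_a'n$.

**Lemma A.4.** *Consider a class of $K$-group models satisfying Assumptions 2.1 and 2.2. Suppose $\alpha$ ranges over a compact set of affinely independent tuples, $E\|\eta_i\|^2$ is bounded, and the numbers $\tau_k\phi_k(s_n(\alpha))$, for $\|n\|_\infty\le K+1$, are bounded away from zero. The following hold uniformly over the class.*

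*(a) $H(\alpha)=0$, and $\|Jv\|\ge c\|v\|$ for all $v$.*

*(b) $\widehat H(\alpha)=N^{-1}\sum_ih(\beta_i;\alpha)+O_P(\rho_T+\sqrt{\rho_T/N})=O_P(N^{-1/2}+\rho_T)$.*

*(c) There is $\epsilon_0>0$ such that, with probability tending to one, every $a$ with $\|a-\alpha\|\le\epsilon_0$ satisfies*

$$
\|\widehat H(a)-\widehat H(\alpha)-J(a-\alpha)\|\le\big(o_P(1)+C\|a-\alpha\|^{1/2}\big)\|a-\alpha\|
$$

*and $\|a-\alpha\|\le C(\|\widehat H(a)\|+\|\widehat H(\alpha)\|)$.*

### A.3 Proofs of auxiliary lemmas

We use four published results.

- **Hörmander (1965, Theorem 2.2.1′).** Let $U\subset\mathbb C^d$ be open and pseudoconvex. Let $\Theta$ be plurisubharmonic on $U$, with complex Hessian at least $\vartheta(z)$ times the identity in the sense of distributions, where $\vartheta$ is continuous and positive. For a locally square-integrable, $\bar\partial$-closed $(0,1)$-form $f$, there is $\nu$ with $\bar\partial\nu=f$ and $\int|\nu|^2e^{-\Theta}\le\int|f|^2\vartheta^{-1}e^{-\Theta}$, provided the right side is finite.
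- **Kronecker's theorem.** For a subspace $W\subset\mathbb R^n$, the closure of $W+\mathbb Z^n$ is the set of $y$ with $m'y\in\mathbb Z$ for all $m\in W^\perp\cap\mathbb Z^n$.
- **Edmonds (1970).** In a matroid, a nonnegative vector $\theta$ is a convex combination of indicator vectors of independent sets if and only if $\sum_{j\in I}\theta_j$ is at most the rank of $I$, for every $I$.
- **Ball (1991).** Given at most $K$ functionals of norm one on a finite-dimensional real normed space, there is a point of the unit ball at which each has absolute value at least $1/K$.

#### Proof of Lemma A.1

Write $z_j=e^{x_j+\mathrm i\theta_j}$, so that Lebesgue measure on $X$ is $e^{2\sum_jx_j}dx\,d\theta$. Put $\langle x\rangle=(1+\|x\|^2)^{1/2}$. This function has a positive definite Hessian, so it is strictly plurisubharmonic as a function of $z$.

Choose a smooth cutoff $\chi$ equal to one near $\mathbf 1$. Take its support to be compact, contained in $\{\|x\|<1\}$, and so small that $e^{-\varphi}$ is integrable on the support of $\bar\partial\chi$.

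The domain $X$ is pseudoconvex. For $0<\epsilon<1$, apply Hörmander's theorem with $f=\bar\partial\chi$ and

$$
\Theta=\varphi+2\sum_jx_j+\epsilon\langle x\rangle.
$$

On the support of $f$, the Hessian bound is at least $c\epsilon$. We obtain $\nu_\epsilon$ with $\bar\partial\nu_\epsilon=\bar\partial\chi$ and

$$
\int|\nu_\epsilon|^2e^{-\varphi-\epsilon\langle x\rangle}\,dx\,d\theta\le C/\epsilon, \tag{A.6}
$$

where $C$ does not depend on $\epsilon$.

Near $\mathbf 1$, the function $\nu_\epsilon$ is holomorphic and $e^{-\varphi}$ is not integrable. So (A.6) forces $\nu_\epsilon(\mathbf 1)=0$. Hence $G_\epsilon=\chi-\nu_\epsilon$ is holomorphic on $X$, and its Laurent expansion $\sum_mb_m(\epsilon)z^m$ satisfies

$$
\sum_mb_m(\epsilon)=G_\epsilon(\mathbf 1)=1. \tag{A.7}
$$

On $\|x\|\ge1$ we have $G_\epsilon=-\nu_\epsilon$. The growth bound on $\varphi$, Parseval's identity in $\theta$, and (A.6) give

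$$
\sum_m|b_m(\epsilon)|^2I_m(\epsilon)\le\frac C\epsilon,\qquad
I_m(\epsilon)=\int_{\|x\|\ge1}e^{2m'x-2S_P(x)-\epsilon\langle x\rangle}\,dx. \tag{A.8}
$$

Integer points outside $P$ are at distance at least some $\delta_0>0$ from $P$. For each such $m$, we have $m'x-S_P(x)\ge\delta_0\|x\|/2$ on an open cone. Thus $I_m(\epsilon)=\infty$ and $b_m(\epsilon)=0$ whenever $\epsilon<\delta_0$. By (A.7), $P$ contains an integer point.

If $m$ is a vertex of $P$, then $m'x=S_P(x)$ on a cone with nonempty interior. Hence $I_m(\epsilon)\ge c\epsilon^{-d}$, and (A.8) gives

$$
|b_m(\epsilon)|^2\le C\epsilon^{d-1}.
$$

For $d\ge2$, the contribution of the finitely many vertices to (A.7) therefore tends to zero with $\epsilon$. So $P$ contains another integer point. ∎

#### Proof of Lemma A.2

First take $r=1$ in (b). Then $u_1,u_2$ may be viewed as nonzero reals with $|u_1|\le|u_2|$. The set $\{x:\sin(xu_1+c_1)\ge0\}$ contains a closed interval of length $\pi/|u_1|\ge\pi/|u_2|$. This interval contains a zero of $\sin(xu_2+c_2)$, as required.

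For the other cases, let $\operatorname{rk}_{\mathbb Q}(I)\ge\operatorname{rk}(I)$ be the dimension over $\mathbb Q$ of the rational span, and let $r_{\mathbb Q}$ be its value for the whole list. We prove (a) under the weaker condition that $|I|<2\operatorname{rk}_{\mathbb Q}(I)$ for all nonempty $I$. Put $y^0=(c_j/2\pi)_{j\le n}$.

*Reduction to integer points.* The integer relations $\{m\in\mathbb Z^n:\sum_jm_ju_j=0\}$ form a lattice of rank $d=n-r_{\mathbb Q}$. Let the rows of the $d\times n$ matrix $V$ be a basis of this lattice, and call its columns $v_1,\dots,v_n$.

Let $W=\{(\ell(u_j))_j:\ell\text{ linear}\}$. By Kronecker's theorem, the closure of $W+\mathbb Z^n$ is $\{y:Vy\in\mathbb Z^d\}$. If $r_{\mathbb Q}=r$, then $W=\ker V$, and $W+\mathbb Z^n$ is already closed. If $d=0$, then (a) is immediate, so assume $d\ge1$.

The relations that vanish on $I$ are the relations among the vectors indexed by $I^c$. Counting dimensions shows that the rank of $(v_j)_{j\in I}$ is

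$$
\operatorname{rk}^*(I)=|I|-r_{\mathbb Q}+\operatorname{rk}_{\mathbb Q}(I^c). \tag{A.9}
$$

*An integrability fact.* Put $f_j(z)=|1-z^{v_j}|$, and let $0<\gamma<1$. If $(v_j)_{j\in I}$ is linearly independent, then the functions $1-z^{v_j}$, $j\in I$, have independent differentials everywhere on $X$. So $\prod_{j\in I}f_j^{-2\gamma}$ is locally integrable. By the weighted arithmetic–geometric mean inequality,

$$
\prod_jf_j^{-2\gamma\theta_j}\ \text{ is locally integrable on }X \tag{A.10}
$$

whenever $\theta$ is a convex combination of indicators of such sets $I$. Factors with $\theta_j=0$ are omitted throughout.

*Part (a).* Apply Edmonds's theorem to $\operatorname{rk}_{\mathbb Q}$ and a constant vector slightly larger than $1/2$, and extend each independent set to a basis. This gives a random rational basis of the list $(u_j)$ that contains each index with probability greater than $1/2$. By (A.9), its complement indexes a basis among the $v_j$.

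Let $\theta_j$ be the probability that $j$ lies in this complement. Then $\theta_j<1/2$, $\sum_j\theta_j=d$, and (A.10) holds. For $t\in\mathbb R^d$, define the plurisubharmonic function

$$
\varphi(z)=2\gamma\sum_j\theta_j\log f_j(z)+2(1-\gamma)d\log\|z-\mathbf 1\|+2t'x(z).
$$

Near $\mathbf 1$ we have $e^{-\varphi}\ge c\|z-\mathbf 1\|^{-2d}$, which is not integrable. Elsewhere $e^{-\varphi}$ is locally integrable by (A.10). Moreover,

$$
\log f_j\le\max(0,v_j'x)+\log2,\qquad\log\|z-\mathbf 1\|\le\max(0,x_1,\dots,x_d)+C.
$$

So Lemma A.1 applies to

$$
P=t+\gamma\sum_j\theta_j[0,v_j]+(1-\gamma)d\,\mathcal S,
$$

where $\mathcal S$ is the convex hull of the origin and the coordinate unit vectors.

The set $V((0,1/2)^n-y^0)$ is open, because $V$ is onto. Since all $\theta_j<1/2$, we can choose $t$, and then $\gamma$ close to one, so that this set contains $P$. Hence some $y$ in the open box $(0,1/2)^n-y^0$ has $Vy\in\mathbb Z^d$. The box therefore meets $W+\mathbb Z^n$. Multiplying the corresponding functional by $2\pi$ proves (a).

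*Part (b) with $r\ge2$.* If $r_{\mathbb Q}>r$, the version of (a) just proved applies. So let $r_{\mathbb Q}=r$. Then $d=r$ and $n=2d$. For nonempty proper $I$, (A.9) and the hypothesis applied to $I^c$ give

$$
\operatorname{rk}^*(I)>|I|-r+\frac{n-|I|}2=\frac{|I|}2. \tag{A.11}
$$

In particular, all $v_j$ are nonzero. Take

$$
\varphi(z)=\sum_j\log f_j(z)-2(Vy^0)'x(z),\qquad P=V([0,1/2]^n-y^0).
$$

The growth condition of Lemma A.1 holds. Since $n=2d$, we again have $e^{-\varphi}\ge c\|z-\mathbf 1\|^{-2d}$ near $\mathbf 1$.

At a point $z\ne\mathbf 1$ close to $\mathbf 1$, the set $I=\{j:f_j(z)=0\}$ is proper, because the $v_j$ span $\mathbb R^d$. By (A.11), the indicator of $I$ divided by $2\gamma$ satisfies Edmonds's inequalities for $\operatorname{rk}^*$ when $\gamma<1$ is close to one. So (A.10) shows that $\prod_{j\in I}f_j^{-1}$, and hence $e^{-\varphi}$, is integrable near $z$.

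Lemma A.1 now gives an integer point of $P$ that is not a vertex. It is the midpoint of two distinct points of $P$. Averaging their preimages, we can write it as $Vy$, where $y\in[0,1/2]^n-y^0$ is not a vertex of this box. Thus some coordinate of $y+y^0$ lies in $(0,1/2)$. Since $r_{\mathbb Q}=r$, we have $y\in W+\mathbb Z^n$. Multiplying the corresponding functional by $2\pi$ completes the proof. ∎

#### Proof of Lemma A.3

Consider the list

$$
S=(\bar\alpha_1,\dots,\bar\alpha_K,-\bar a_1,\dots,-\bar a_L)
$$

in $\mathbb R^{p+1}$. Affine functions of $x$ are linear functions of $\bar x$. So the hypothesis says that, for linear $\ell$,

$$
\sin\ell\ge0\text{ on }S\quad\Longrightarrow\quad\sin\ell=0\text{ on }S. \tag{A.12}
$$

For a sublist $I$, define its excess $\operatorname{ex}(I)=|I|-2\operatorname{rk}(I)$.

*Step 1: $L=K$.* Among the sublists of greatest excess, allowing the empty one, choose $I$ maximal under inclusion. Suppose $I\ne S$. Every nonempty $I^*\subset S\setminus I$ has $\operatorname{ex}(I\cup I^*)<\operatorname{ex}(I)$. Thus the images of $S\setminus I$ modulo $\operatorname{span}I$ satisfy the condition of Lemma A.2(a). This gives a functional that vanishes on $I$ and has positive sine on $S\setminus I$, contrary to (A.12).

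Therefore $I=S$. Since $\operatorname{rk}(S)\ge K$,

$$
0\le\operatorname{ex}(S)=K+L-2\operatorname{rk}(S)\le L-K\le0.
$$

It follows that $L=K=\operatorname{rk}(S)$, and that no sublist has positive excess.

*Step 2: a triangular structure.* Take a maximal chain $\varnothing=I_0\subsetneq I_1\subsetneq\dots\subsetneq I_q=S$ of sublists with zero excess. Put $E_k=\operatorname{span}I_k$ and $d_k=\dim(E_k/E_{k-1})$. The block $I_k\setminus I_{k-1}$ has $2d_k$ elements. By maximality of the chain, its image in $E_k/E_{k-1}$ satisfies the condition of Lemma A.2(b).

This yields an extension property. *Every linear $\ell$ on $E_{k-1}$ extends to $E_k$ with $\sin\ell\ge0$ on $I_k\setminus I_{k-1}$, and with one strict inequality if $d_k\ge2$.* Indeed, take any extension, use its values on the block as the shifts $c_j$, and add the functional on the quotient supplied by Lemma A.2(b).

If some $d_k\ge2$, successive extensions contradict (A.12). So all $d_k=1$, $q=K$, and $I_k$ consists of $2k$ vectors of rank $k$.

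Now assume $a$ is affinely independent. Then $I_k$ contains at most $k$ vectors from each tuple, and hence exactly $k$. Relabel so that the $k$th block is $\{\bar\alpha_k,-\bar a_k\}$. We obtain

$$
\bar a_k=\sum_{j\le k}M_{kj}\bar\alpha_j,\qquad M_{kk}\ne0.
$$

*Step 3: the coefficients.* We show by induction on $k$ that $M_{kk}=1$ and $M_{kj}\in2\mathbb Z$ for $j<k$.

Choose arbitrary values $\ell(\bar\alpha_j)\in\pi\mathbb Z$ for $j<k$. By the induction hypothesis, $\sin\ell=0$ on $I_{k-1}$. Put $c=\sum_{j<k}M_{kj}\ell(\bar\alpha_j)$, and let $x=\ell(\bar\alpha_k)$ vary. By the extension property and (A.12), there is no $x$ for which

$$
\sin x\ge0\ge\sin(M_{kk}x+c)
$$

holds with one inequality strict.

Consequently, $\sin x>0$ implies $\sin(M_{kk}x+c)>0$, and $\sin(M_{kk}x+c)<0$ implies $\sin x<0$. Comparing the lengths of the intervals of constant sign gives $|M_{kk}|\le1$ from the first implication and $|M_{kk}|\ge1$ from the second. The two sine waves then have the same intervals of positivity, so

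$$
\sin(M_{kk}x+c)=\sin x\quad\text{for all }x.
$$

Taking $\ell(\bar\alpha_j)=0$ for all $j<k$ gives $M_{kk}=1$. Taking one of these values equal to $\pi$ and the others zero gives $M_{kj}\in2\mathbb Z$.

Finally, comparing first coordinates gives $\sum_{j<k}M_{kj}=0$. This is (2). ∎

#### Proof of Lemma A.4

*Part (a).* At $x=a_k$, the argument of the sine in (5) equals $\pi m_k$. By (3),

$$
H_n(a)=\sum_k\tau_k\phi_k(s_n(a))\,(-1)^{m_k}\sin\big(s_n(a)'(\alpha_k-a_k)\big).
$$

Hence $H(\alpha)=0$. For $v=(v_1,\dots,v_K)$, put $d_k=\Gamma_\alpha v_k$. Then

$$
(Jv)_n=-\sum_k\tau_k\phi_k(s_n(\alpha))\,(-1)^{m_k}\,n'd_k. \tag{A.13}
$$

By Ball's theorem, there is $z\in\mathbb R^{K+p}$ with $\|z\|_\infty\le K+\frac12$ and $|z'd_k|\ge(1+\frac1{2K})\|d_k\|_1$ for all $k$.

Every real number is within distance one of an integer of either parity. So we can choose an integer vector $n=(m,u)$ with $\|n-z\|_\infty\le1$ and $(-1)^{m_k}z'd_k\ge0$ for all $k$. Then $\|n\|_\infty\le K+1$, and

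$$
(-1)^{m_k}n'd_k\ge\frac{\|d_k\|_1}{2K}\quad\text{for all }k.
$$

For this $n$, the terms in (A.13) cannot cancel. The smallest singular value of $\Gamma_\alpha$ is bounded away from zero by compactness. This proves (a).

*Part (b).* The first two derivatives of $h(x;\alpha)$ in $x$ are uniformly bounded. By Taylor's theorem and Assumption 2.2, $h(\widetilde\beta_i;\alpha)-h(\beta_i;\alpha)$ has mean $O(\rho_T)$ and second moment $O(\rho_T)$. Also, $h(\beta_i;\alpha)$ is bounded and has mean zero. Chebyshev's inequality gives (b).

*Part (c).* On a fixed compact neighbourhood of the set of centres, $\partial_ah$ and $\partial_x\partial_ah$ are bounded by $C(1+\|x\|)$, and $\partial_a^2h$ is bounded by $C(1+\|x\|)^2$. It follows that $\partial_a\widehat H(\alpha)$ has mean $J+O(\rho_T^{1/2})$ and variance $O(N^{-1})$.

Taking the geometric mean of the bounds implied by $\partial_ah$ and $\partial_a^2h$ gives

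$$
\|\partial_ah(x;a)-\partial_ah(x;\alpha)\|\le C(1+\|x\|)^{3/2}\|a-\alpha\|^{1/2}.
$$

The variables $(1+\|\widetilde\beta_i\|)^{3/2}$ have uniformly bounded moments of order $4/3$. Their average is therefore below a fixed constant with probability tending to one, uniformly. Integrating along the segment from $\alpha$ to $a$ proves the expansion.

For small $\epsilon_0$, the expansion and (a) give $\|\widehat H(a)-\widehat H(\alpha)\|\ge c\|a-\alpha\|$ with probability tending to one. This proves the last claim. ∎
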